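# How Large Is the Identified Set of Latent Dirichlet Allocation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of Latent Dirichlet Allocation depends on the topics $B$ and the topic shares $\Theta$ only through $P=B\Theta$, so the identified set contains every nonnegative factorization of $P$. We determine the size of this set when $B$ and $\Theta$ have Dirichlet columns and competing factorizations are unrestricted. With $K$ topics, the set shrinks to a point in average distance once the number of words $V$ and the number of documents $D$ are large relative to $K\log K$. No anchor words are needed. For large vocabularies we find exact orders. If $\alpha$ is the Dirichlet parameter of the shares and $\delta=(K/(D\log K))^{1/\alpha}$, the average topic can move by $\delta$, a single topic by $\min\{1,K\delta\}$, and the Herfindahl index by $\delta/K+\delta^2$. The sign of a change in concentration is identified when $K\delta/\sqrt D$ is small, and not when it is large. The bounds carry over to the range of posterior means, whatever the document lengths.

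**Keywords.** Text analysis, set identification, nonnegative matrix factorization, robust Bayes.

## 1. Introduction

Latent Dirichlet Allocation (LDA; Blei, Ng, and Jordan, 2003) summarizes a corpus by a matrix $B$ of topics and a matrix $\Theta$ of topic shares. Economists use the estimated shares as data. Hansen, McMahon, and Prat (2018), for example, measure the concentration of monetary policy discussions by a Herfindahl index of the shares.

Ke, Montiel Olea, and Nesbit (2024), henceforth KMN, showed that $(B,\Theta)$ is not identified. Building on Giacomini and Kitagawa (2021), they expressed the range of posterior means of a functional through its extremes over the nonnegative factorizations of $P=B\Theta$. This leaves open how far apart those extremes are. A numerical search over factorizations approaches them only from inside, and exact factorization is NP-hard in general (Vavasis, 2009). Appendix D of the supplement to KMN shows by example that more documents need not help.

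This paper answers the question for matrices drawn from the priors that LDA uses. The Dirichlet law only generates $P$. It is not imposed on competing factorizations. The number of documents needed turns out to depend strongly on the object of interest:

| Object | Asymptotically identified when |
|---|---|
| Average topic and average document | $D\gg K\log K$ |
| Sign of a change in the Herfindahl index | $D\gg (K^{1+\alpha}/\log K)^{2/(2+\alpha)}$ |
| Level of the Herfindahl index, in relative terms | $D\gg K^{1+\alpha/2}/\log K$ |
| Every topic | $D\gg K^{1+\alpha}/\log K$ |

The first line requires only $V\gg K\log K$, and allows sparse and heterogeneous Dirichlet parameters. The other three concern large vocabularies. They are sharp, including the logarithms.

All four come from one identity, which says that mixing some topics must be paid for by sharpening others. The available budget has order $\delta$. This is how far a face of the topic simplex can be pushed inward by tilting it around its $K/\log K$ nearest documents. The budget can be spread over all topics or spent on one. In the second case that topic gains a share of order $\delta$, compared with its original $1/K$, which explains the terms $K\delta$ and $\delta^2$.

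**Related literature.** Exact uniqueness of nonnegative factorizations is known under anchor words and related conditions (Donoho and Stodden, 2003), sufficient scattering (Huang, Sidiropoulos, and Swami, 2014), and other conditions on zero patterns (Krone and Kubjas, 2021; Wang and Yuan, 2026). Dirichlet draws have no zeros, and their factorizations are never unique. The closest antecedent of our identity is the second-order cone argument of Huang et al. (2014). Lemma 5 below is a weighted, quantitative version of it.

Adams (2016) describes the identified set for two topics. Ding, Ishwar, and Saligrama (2015) show that Dirichlet topics have approximate anchor words, but for a fixed Dirichlet parameter this takes a vocabulary exponential in $K$. Other papers obtain point identification by restricting the competitors, either to Dirichlet or otherwise regular shares (Anandkumar et al., 2012; Nguyen, 2015; Do et al., 2025) or to simplices of minimum volume (Chen et al., 2023). To our knowledge, the order of the unrestricted identified set with a growing number of topics has not been determined before.

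Section 2 presents the model, Section 3 states the results,and Section 4 concludes. The proofs are in the appendices.

## 2. Statistical Model

Let $K\ge2$. The $V\times K$ matrix $B$ has columns $\beta_k$, and the $K\times D$ matrix $\Theta$ has columns $\theta_d$. Both are column stochastic. The words of document $d$ are independent draws from column $d$ of $P=B\Theta$.

As in KMN, $ENMF(P)$ is the set of column stochastic pairs $(B',\Theta')$ of the same dimensions with $B'\Theta'=P$. For a continuous functional $\lambda$, let $\underline\lambda^*(P)$ and $\overline\lambda^*(P)$ be its minimum and maximum over this set.

With $\sigma$ ranging over permutations of the topics, define

$$\rho\big((B',\Theta'),(B,\Theta)\big)=\min_\sigma\Big\{\frac1K\sum_k\|\beta'_{\sigma(k)}-\beta_k\|_1+\frac1D\sum_{d,k}|\theta'_{\sigma(k),d}-\theta_{k,d}|\Big\}\le4 .$$

Let $R$, $R_{\rm avg}$ and $R_{\max}$ be the suprema over $ENMF(P)$ of, respectively,

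$$\rho\big((B',\Theta'),(B,\Theta)\big),\qquad \min_\sigma\frac1K\sum_k\|\beta'_{\sigma(k)}-\beta_k\|_1,\qquad \min_\sigma\max_k\|\beta'_{\sigma(k)}-\beta_k\|_1 .$$

The average Herfindahl index is $H(\Theta)=D^{-1}\sum_{d,k}\theta_{k,d}^2$.

**ASSUMPTION 1.** The columns of $B$ and $\Theta$ are independent, with $\beta_k\sim\text{Dirichlet}(\eta_{1,k},\dots,\eta_{V,k})$ and $\theta_d\sim\text{Dirichlet}(\alpha_{1,d},\dots,\alpha_{K,d})$. For a constant $A\ge1$, all $\eta_{v,k}$ lie in an interval $[\underline\eta,\overline\eta]$ with $\underline\eta\ge1/(AK)$ and $\overline\eta\le A\min\{\underline\eta,1\}$. The same holds for the $\alpha_{k,d}$, with an interval $[\underline\alpha,\overline\alpha]$.

This covers fixed parameters, sparse defaults such as $50/K$, and parameters that depend on covariates. For exact orders we specialize it.

**ASSUMPTION 2.** Fix $\eta>0$, $\alpha'\ge\alpha>0$ and $\zeta>0$. The columns are independent and Dirichlet, with $\eta_{v,k}=\eta$. The corpus has two equal halves: $\alpha_{k,d}=\alpha'$ in the first and $\alpha_{k,d}=\alpha$ in the second. Moreover,

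$$D\ge K^{1+\zeta},\qquad K^{1+\zeta}(D/K)^{\eta/\alpha}\le V\le K^{1/\zeta}.$$

Standard LDA is the case $\alpha'=\alpha$. The case $\alpha'>\alpha$ describes a rise in concentration. The lower bound on $V$ makes documents, rather than words, the scarce resource. The factor $(D/K)^{\eta/\alpha}$ is mild when $\eta/\alpha$ is small, and in the application of KMN this ratio is $0.02$.

## 3. Main Theoretical Results

### 3.1 Approximate identification without anchor words

**THEOREM 1.** *Under Assumption 1 there is a constant $C$, depending only on $A$, such that for every $t\ge0$, with probability at least $1-Ce^{-t}$,*

$$R\le\overline\delta(t)\equiv\Big(\frac{CK(t+\log K)}{V}\Big)^{1/\overline\eta}+\Big(\frac{CK(t+\log K)}{D}\Big)^{1/\overline\alpha}.$$

The theorem is global: it excludes distant factorizations as well as local deformations. Approximate anchor words do not explain it. Under Assumption 2, with high probability no word and no document puts more than a fraction $O(\log K/K)$ of its weight on any one topic.

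### 3.2 Exact size of the identified set

From now on, let

$$\delta\equiv\Big(\frac{K}{D\log K}\Big)^{1/\alpha}.$$

**THEOREM 2.** *Let Assumption 2 hold and let $r>0$. There are positive constants $c,C,K_0$, depending only on $(\alpha,\alpha',\eta,\zeta,r)$, such that for $K\ge K_0$, with probability at least $1-K^{-r}$:*

*(a)* $c\delta\le R_{\rm avg}\le C\delta$;

*(b)* $c\min\{1,K\delta\}\le R_{\max}\le C\min\{1,K\delta\}$;

*(c)* $c(\delta/K+\delta^2)\le\overline H^*(P)-H(\Theta)\le C(\delta/K+\delta^2)$ *and* $0\le H(\Theta)-\underline H^*(P)\le C\delta/K$.

Since $H(\Theta)$ has order $1/K$, the true index is always close, in relative terms, to the lower end of its identified set. When $K\delta^2\to\infty$, the upper end exceeds it by a diverging factor, even though almost all topics are pinned down.

### 3.3 The sign of a change in concentration

The empirical question in KMN is whether concentration rose after a policy change. Let $T(\Theta)$ be the average Herfindahl index in the second half of the corpus minus that in the first. Then $T(\Theta)=(1/\alpha-1/\alpha'+o_p(1))/K$.

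**THEOREM 3.** *Let Assumption 2 hold with $\alpha'>\alpha$. There are constants $c,C>0$ such that, with probability tending to one as $K\to\infty$:*

*(a) if $K\delta\le c\sqrt D$, then $\underline T^*(P)\ge c/K$;*

*(b) if $K\delta\ge C\sqrt D$, then $\underline T^*(P)\le-1/K$.*

In case (b), a rise in concentration by a fixed percentage is observationally equivalent to a fall.

### 3.4 The range of posterior means

Take the law of $(B,\Theta)$ as the prior, and consider all priors that induce the same distribution of $P$. Theorem 2 of KMN states that, given a corpus $\mathcal C$, the smallest and largest posterior means of $\lambda$ over this class are $\mathbb E[\underline\lambda^*(P)|\mathcal C]$ and $\mathbb E[\overline\lambda^*(P)|\mathcal C]$. Let $W_\lambda(\mathcal C)$ be their difference.

**THEOREM 4.** *Let $\lambda$ be 1-Lipschitz with respect to $\rho$. In (a) and (b), the corpus is drawn from the prior predictive distribution, with arbitrary document lengths.*

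*(a) Under Assumption 1, $\mathbb E\,W_\lambda(\mathcal C)\le2\overline\delta(t)+Ce^{-t}$ for all $t\ge0$.*

*(b) Under Assumption 2, for every $r>0$ and large $K$, we have $c(\delta/K+\delta^2)\le W_H(\mathcal C)\le C(\delta/K+\delta^2)$ with probability at least $1-K^{-r}$.*

*(c) Take the standard LDA prior with parameters $(\alpha,\eta)$. For every corpus whose document lengths and total word counts are at most $M$,*

$$W_\lambda(\mathcal C)\le C_{\alpha,\eta,M}\Big[\Big(\frac{K\log K}{V}\Big)^{1/(\eta+M)}+\Big(\frac{K\log K}{D}\Big)^{1/(\alpha+M)}\Big].$$

Part (c) makes no assumption on how the corpus was generated. A narrow range can therefore be produced entirely by the prior on $P$, and need not be evidence that the data identify $\lambda$.

## 4. Conclusion

Under Dirichlet priors, the lack of identification in LDA disappears on average with nearly linearly many words and documents. It persists much longer for individual topics and for measures of concentration. For the value $\alpha=1.25$ used by KMN, the three sharp thresholds are about $K^{1.38}$, $K^{1.63}$ and $K^{2.25}$, up to logarithms.

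The exact orders are proved only under Assumption 2; elsewhere we have the upper bound of Theorem 1. Our constants are not explicit, so the results do not decide any particular empirical application.

## Appendix A: Cones Generated by Gamma Arrays

In Appendices A and B, constants depend only on $A$ unless indicated. We write $z(j)$ for a coordinate, $\|\cdot\|$ for the Euclidean or operator norm, $\operatorname{avg}$ for an arithmetic mean, and $a_-=\max\{-a,0\}$. The use of empirical processes to locate a random polytope is in the spirit of Guédon et al. (2022).

Let $\Gamma_{v,j}$, for $v\le n$ and $j\le K$, be independent unit-scale Gamma variables with shapes $s_{v,j}\in[s,\bar s]$, where $1/(AK)\le s\le1$ and $\bar s\le As$. The *normalized array* $g$ has entries $g_{v,j}=\Gamma_{v,j}/\operatorname{avg}_{v'}s_{v',j}$ and rows $g_v$. Thus $\operatorname{avg}_v\mathbb Eg_v=\mathbf 1$. Define

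$$\|z\|_g=\operatorname{avg}_v\mathbb E|\langle g_v,z\rangle|,\qquad \nu(z)=\operatorname{avg}_v\mathbb E\langle g_v,z\rangle_-=\tfrac12(\|z\|_g-\mathbf 1^\top z).$$

Note that $\|e_j\|_g=1$ and $|\mathbf 1^\top z|\le\|z\|_g$.

**LEMMA 1.** *For all $u,z$, $\langle u,z\rangle\le C(\|u\|_\infty+\sqrt s\|u\|)\|z\|_g$. In particular, $\|z\|\le C_0\|z\|_g$ for a constant $C_0\ge1$.*

PROOF. Let primes denote independent copies. By Khintchine's inequality,

$$\mathbb E|\langle g_v,z\rangle|\ge\tfrac12\mathbb E|\langle g_v-g_v',z\rangle|\ge c\,\mathbb E\Big(\sum_jz(j)^2(g_{v,j}-g'_{v,j})^2\Big)^{1/2}.$$

We have $\Pr(\Gamma_{v,j}\ge2,\ \Gamma'_{v,j}\le1)\ge c_0s$ for some $c_0\in(0,1]$. Hence the right side is at least $(c/s)\,\mathbb E(\sum_jz(j)^2\iota_j)^{1/2}$, where the $\iota_j$ are independent Bernoulli$(c_0s)$.

Suppose $\|u\|_\infty\le1$ and $s\|u\|^2\le1$, and let $F=\{\sum_ju(j)^2\iota_j\le3\}$. Markov's inequality, applied to the sum without its $j$th term, gives $\Pr(\iota_j=1,F)\ge c_0s/2$. On $F$, Cauchy–Schwarz gives $\sum_j|u(j)z(j)|\iota_j\le\sqrt3(\sum_jz(j)^2\iota_j)^{1/2}$. Taking expectations proves the lemma. □

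Fix a level $\delta_g\in(0,1]$, and let $x^{[j]}$ be $x$ with its $j$th coordinate multiplied by $\delta_g$. Call $g$ *$(\delta_g,\kappa)$-regular* if

- (R1) $|\operatorname{avg}_v\langle g_v,z\rangle_--\nu(z)|\le\kappa\|z\|_g$ for all $z$;
- (R2) $\nu(x^{[j]})\le\kappa\|x^{[j]}\|_g$ for all $j$ and all $x$ with $gx\ge0$.

**LEMMA 2.** *Let $q\ge\log(4K)$ and $\kappa\in(0,1]$. If $n\delta_g^{\bar s}\ge CKq/\kappa^2$, then $g$ is $(\delta_g,\kappa)$-regular with probability at least $1-(K+1)e^{-q}$.*

PROOF. Fix $j$. Independently across rows, set $\chi_v=1$ with conditional probability

$$\delta_g^{\bar s-s_{v,j}}\exp\{-(\delta_g^{-1}-1)\Gamma_{v,j}\},$$

and $\chi_v=0$ otherwise. Multiplying by the Gamma density shows that $\Pr(\chi_v=1)=p\equiv\delta_g^{\bar s}$. It also shows that, given $\chi_v=1$, the variable $\Gamma_{v,j}/\delta_g$ has the original law of $\Gamma_{v,j}$.

Let $\xi_v$ be $\chi_vg_v$ with its $j$th coordinate divided by $\delta_g$. Then $(np)^{-1}\sum_v\langle\xi_v,z\rangle_-$ has mean $\nu(z)$. Let $\Delta_j$ be the supremum of its absolute deviation from $\nu(z)$ over $\|z\|_g\le1$.

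Let $\bar\xi=(np)^{-1}\sum_v\pm\xi_v$, with independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), followed by Lemma 1, give

$$\|\Delta_j\|_{L^q}\le4\Big\|\sup_{\|z\|_g\le1}\langle\bar\xi,z\rangle\Big\|_{L^q}\le C\big(K^{1/q}+\sqrt{Ks}\big)\max_i\|\bar\xi(i)\|_{L^q}.$$

The Gamma moment formula gives $\mathbb E\,\xi_v(i)^m\le ps\,m!\,(C/s)^m$. By Bernstein's inequality,

$$\|\bar\xi(i)\|_{L^q}\le C\big(\sqrt{q/(nps)}+q/(nps)\big).$$

Since $Ks\ge1/A$, we obtain $\|\Delta_j\|_{L^q}\le C\sqrt{Kq/(np)}\le\kappa/e$. Hence $\Pr(\Delta_j>\kappa)\le e^{-q}$.

If $gx\ge0$, then $\langle\xi_v,x^{[j]}\rangle=\chi_v\langle g_v,x\rangle\ge0$ for all $v$. So $\Delta_j\le\kappa$ implies (R2) for this $j$. The same argument at level one gives (R1). □

**LEMMA 3.** *Let $\gamma\in(0,1)$ and $u\in[-2,1-\gamma]^K$. If $\nu(z)\le\kappa\|z\|_g$, then*

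$$\langle u,z\rangle\le\mathbf 1^\top z+C_\gamma e^{C_\gamma\|u\|^2}\kappa^{1/5}\|z\|_g .$$

PROOF. Let $Y_v=\langle g_v,z\rangle$. Let $f_v$ be the likelihood ratio that rescales each coordinate $j$ of $g_v$ by $1-u(j)$. By Hölder's inequality,

$$\langle u,z\rangle-\mathbf 1^\top z=-\operatorname{avg}_v\mathbb E[f_vY_v]\le\nu(z)^{1/5}\big(\operatorname{avg}_v\mathbb E[f_v^{5/4}|Y_v|]\big)^{4/5}.$$

Direct integration gives

$$\mathbb Ef_v^{5/4}=\prod_j\big[(1-u(j))^{1/4}(1+u(j)/4)\big]^{-s_{v,j}}\le e^{C_\gamma\|u\|^2},$$

because the logarithm of each bracket vanishes to second order at zero. Once normalized, $f_v^{5/4}$ rescales coordinate $j$ by $1+a_j=(1-u(j))/(1+u(j)/4)$, where $|a_j|\le\frac52|u(j)|\le5$.

For independent centered $X_j$, convexity in $a$ and Jensen's inequality give $\mathbb E|\sum a_jX_j|\le2\|a\|_\infty\mathbb E|\sum X_j|$. Separating each coordinate from its mean, the mean of $|Y_v|$ under the rescaled law is therefore at most $21\,\mathbb E|Y_v|+C\|u\|\|z\|$. Lemma 1 completes the proof. □

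**LEMMA 4.** *There are constants $\gamma,\kappa_0\in(0,1/4]$ with the following property. Let $g$ be $(\delta_g,\kappa_0)$-regular with $\delta_g\le\gamma$. Then every nonzero $x$ with $gx\ge0$ has $\mathbf 1^\top x>0$. If $\mathbf 1^\top x=1$ and $\ell_j(x)\equiv1-(1-\delta_g)x(j)$, then*

$$\|x\|_g\le2,\qquad\|x^{[j]}\|_g\le2\ell_j(x),\qquad\|x-e_j\|_g\le3\ell_j(x),\qquad x(j)\le1+2\delta_g,\tag{1}$$

$$1-\|x\|^2\ge c\min_j\|x-e_j\|_g-4\delta_g.\tag{2}$$

PROOF. The inequality $\nu(z)\le\|z\|_g/4$ is equivalent to $\|z\|_g\le2\,\mathbf 1^\top z$. It holds for $z=x$ by (R1), and for $z=x^{[j]}$ by (R2). Since $\mathbf 1^\top x^{[j]}=\ell_j(x)$ and $x-e_j=x^{[j]}-\ell_j(x)e_j$, the first claim and (1) follow.

Set $\gamma=1/(36C_0^2)$. If $\|x\|\le1-\gamma/4$, then (2) holds because $\|x-e_j\|_g\le3$. Suppose instead that $\|x\|>1-\gamma/4$.

If every coordinate of $x$ were at most $(1-2\gamma)\|x\|$, Lemma 3 would apply to $u=(1+\gamma)x/\|x\|$. For small $\kappa_0$ it would give $(1+\gamma)\|x\|\le1+\gamma/2$, a contradiction. Hence $x(j)\ge1-3\gamma$ for some $j$, and (1) gives $\|x-e_j\|_g\le12\gamma$. Therefore

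$$1-\|x\|^2=2(1-x(j))-\|x-e_j\|^2\ge\tfrac23\|x-e_j\|_g-4\delta_g-\tfrac13\|x-e_j\|_g .\qquad\square$$

## Appendix B: Proof of Theorem 1

Represent the Dirichlet vectors by independent Gamma variables. This gives normalized arrays $g$ ($V\times K$) and $h$ ($D\times K$) with

$$\beta_{v,k}=\frac{g_{v,k}}{V\bar g(k)},\qquad\theta_{k,d}=\frac{b_kh_{d,k}}{M_d},\qquad\bar g=\operatorname{avg}_vg_v,\qquad b_k=\operatorname{avg}_d\alpha_{k,d}.$$

The totals $M_d\sim\text{Gamma}(\sum_k\alpha_{k,d})$ are independent of $(g,\Theta)$. Put

$$Z=\sum_k\frac{b_k}{\bar g(k)},\qquad\omega_k=\frac{b_k}{Z\bar g(k)},\qquad\Omega=\operatorname{diag}(\omega),\qquad m_d=\frac{M_d}Z.$$

Then $P_{v,d}=g_v^\top\Omega h_d/(Vm_d)$.

**LEMMA 5.** *Let $g$ be $(\delta_g,\kappa_0)$-regular and $h$ be $(\delta_h,\kappa_0)$-regular, with $\delta_g,\delta_h\le\gamma$. After relabeling, every $(B',\Theta')\in ENMF(P)$ has the form*

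$$\beta_k'=\frac{gx_k}{V\langle\bar g,x_k\rangle},\qquad\theta'_{k,d}=\frac{w_k\langle\bar g,x_k\rangle\langle h_d,y_k\rangle}{m_d},\tag{3}$$

*where $gx_k\ge0$, $hy_k\ge0$, $\mathbf 1^\top x_k=\mathbf 1^\top y_k=\sum_kw_k=1$, and $w_k\ge c/K$. With $\varepsilon_k=\|x_k-e_k\|_g+\|y_k-e_k\|_h$,*

$$\sum_kw_kx_ky_k^\top=\Omega,\qquad\sum_kw_k(1-\langle x_k,y_k\rangle)=0,\tag{4}$$

$$1-\langle x_k,y_k\rangle\ge c\varepsilon_k-2(\delta_g+\delta_h),\qquad\sum_kw_k\varepsilon_k\le C(\delta_g+\delta_h).\tag{5}$$

*Moreover, $\|\beta'_k-\beta_k\|_1\le C\|x_k-e_k\|_g$ and $\theta'_{k,d}-\theta_{k,d}=\langle h_d,z_k\rangle/m_d$, where $\|z_k\|_h\le Cw_k\varepsilon_k$ and*

$$|w_k-\omega_k|+|\mathbf 1^\top z_k|+|z_k(k)|\le Cw_k\big(|y_k(k)-1|+\|x_k-e_k\|_g\big).\tag{6}$$

PROOF. REPRESENTATION: Apply (R1) to $z$ and $-z$. This shows that $\operatorname{avg}_v|\langle g_v,z\rangle|/\|z\|_g$ and $\bar g(k)$ lie in $[1/2,3/2]$, and likewise for $h$. Hence $c/K\le\omega_k\le C/K$, and $g$, $h$ and $P$ have rank $K$.

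Thus $B'$ has the column space of $B$, and $\Theta'$ has the row space of $\Theta$. Lemma 4 permits the normalization in (3), with $w_k>0$. The equation $B'\Theta'=P$ becomes the first identity in (4). The sum of the entries of $\Omega$ and its trace both equal one. This gives $\sum w_k=1$ and the second identity.

DISTANCE TO A COMMON AXIS: Write

$$1-\langle x,y\rangle=\tfrac12(1-\|x\|^2)+\tfrac12(1-\|y\|^2)+\tfrac12\|x-y\|^2,$$

and apply (2) to $x=x_k$ and $y=y_k$, with minimizing indices $i$ and $j$. If $i\ne j$, then either $\|x-e_i\|_g+\|y-e_j\|_h\ge1/(3C_0)$ or $\|x-y\|\ge1$. In all cases the first inequality in (5) holds with $\varepsilon_k$ replaced by

$$\varepsilon_k^0=\min_j\big(\|x_k-e_j\|_g+\|y_k-e_j\|_h\big)\le6 .$$

LABELING: A right inverse of a square matrix is also a left inverse, so (4) gives

$$w_k\,y_k^\top\Omega^{-1}x_l=\mathbf 1\{k=l\}.\tag{7}$$

Taking $l=k$ shows that $w_k\ge c/K$. If $\varepsilon^0_k$ and $\varepsilon^0_l$ are below a small constant and have the same minimizing index, then $y_k^\top\Omega^{-1}x_l>0$, so $k=l$. Label these topics by their minimizing indices, and give the remaining labels to the other topics in order. Then $\varepsilon_k\le C\varepsilon_k^0$ for all $k$. Together with (4), this proves (5).

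REMAINING BOUNDS: By (7), $\omega_k/w_k=y_k(k)+\omega_ky_k^\top\Omega^{-1}(x_k-e_k)$, which bounds $|w_k-\omega_k|$. The claims about $z_k$ follow from

$$z_k=w_k\langle\bar g,x_k\rangle(y_k-e_k)+\big[w_k\langle\bar g,x_k-e_k\rangle+(w_k-\omega_k)\bar g(k)\big]e_k .$$

Finally, $\|\beta_k'-\beta_k\|_1\le2\operatorname{avg}_v|\langle g_v,x_k-e_k\rangle|/\bar g(k)$. □

PROOF OF THEOREM 1. Take $q=t+\log(4K)$, $\delta_g=(CKq/V)^{1/\overline\eta}$ and $\delta_h=(CKq/D)^{1/\overline\alpha}$. It suffices to show $R\le C(\delta_g+\delta_h)$, since the exponents are at least $1/A$ and the outer constant can be moved inside. This bound is trivial if either level exceeds $\gamma$.

Otherwise, by Lemma 2, the event $\mathcal G$ that both arrays are regular has probability at least $1-e^{-t}$. On $\mathcal G$, Lemma 5 bounds the first term of $\rho$. Since $Z\le2A\,\mathbb EM_d$, it also gives

$$\operatorname{avg}_d\frac{M_d}{\mathbb EM_d}\|\theta_d'-\theta_d\|_1\le C(\delta_g+\delta_h).\tag{8}$$

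It remains to remove the weights. Let $a=1/(4+4A)$. Outside an event of probability at most $e^{-t}/a$, we have $\Pr(\mathcal G\,|\,g,\Theta)>1-a$. Fix such a pair $(g,\Theta)$ and any factorization. Its representation (3) and its labeling do not depend on the totals $M_d$, because $h_d/m_d$ does not.

Since $\mathbb E(M_d/\mathbb EM_d)^2\le1+A$, the Paley–Zygmund inequality shows that the left side of (8) is at least $\frac12\operatorname{avg}_d\|\theta'_d-\theta_d\|_1$ with conditional probability at least $a$. This event intersects $\mathcal G$, which bounds the second term of $\rho$. □

## Appendix C: Upper Bounds in Theorem 2

### C.1 Concentration facts

In Appendices C–E, $K$ is large and constants may depend on $(\alpha,\alpha',\eta,\zeta,r)$. "With high probability" (w.h.p.) means with probability at least $1-K^{-r-1}$. The $o(1)$ terms are uniform in all indices.

Both $V$ and $D$ are bounded by powers of $K$. Take $q=C\log K$, with $C$ large enough to absorb all union bounds. We repeatedly use Markov's inequality in $L^q$ together with Rosenthal's inequality (Pinelis, 1994): for at most $e^q$ independent centered variables,

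$$\Big\|\sum_iX_i\Big\|_{L^q}\le C\sqrt q\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+Cq\max_i\|X_i\|_{L^q}.\tag{9}$$

Let $\alpha_d\in\{\alpha,\alpha'\}$ be the parameter of document $d$. Write $\theta_d=h_d/\|h_d\|_1$ with $h_{d,k}\sim\text{Gamma}(\alpha_d)/\alpha_d$, and let $\vartheta_d=K\theta_d$. The variables $h_{d,k}$, $\vartheta_d(k)$ and $V\beta_{v,k}$ have mean one and $L^m$ norms at most $Cm$ for every $m\ge1$. The following hold w.h.p.

- **(F1)** All these variables are at most $\log^2K$. Over a fixed set of at least $K/3$ topics, for all $d$ and $v$, the averages of $h_{d,k}$, $h_{d,k}^2$, $V\beta_{v,k}$ and $(V\beta_{v,k})^2$ are $1+o(1)$, $1+1/\alpha_d+o(1)$, $1+o(1)$ and $O(1)$.
- **(F2)** In each half of the corpus, for all $j,k$, the averages of $h_{d,k}$, $h_{d,k}^2$, $\vartheta_d(k)$ and $\vartheta_d(j)\vartheta_d(k)$ are within $C\sqrt{\log K/D}$ of their means.
- **(F3)** In each half, the sample covariance of $\vartheta_d$ is within $o(1)$ of $\alpha_d^{-1}(\mathbb I-\mathbf 1\mathbf 1^\top/K)$ in operator norm.

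Facts (F1) and (F2) follow from (9). For (F3), the population covariance is $\frac K{K\alpha_d+1}(\mathbb I-\mathbf 1\mathbf 1^\top/K)$. Truncate at $\|\vartheta_d\|^2\le K\log^4K$, which fails with probability at most $e^{-c\log^2K}$. The matrix Bernstein inequality (Tropp, 2015) then bounds the error by $C(K\log^5K/D)^{1/2}$.

### C.2 Proof of the upper bounds

We apply Lemma 5 to the second half of the corpus. Until the last step, averages over $d$ refer to that half. By Lemma 2, w.h.p. $g$ is $(\delta,K^{-\zeta/3})$-regular, and $h$ is $(\delta_h,\kappa_0)$-regular with $\delta_h=C\delta(\log K)^{2/\alpha}$. Thus $\sum_kw_k\varepsilon_k\le C\delta_h$ for every factorization. The task is to remove the logarithm.

CONSTRAINTS FROM THE WORDS: Let $\ell_k=\ell_k(x_k)$, and let $L=\lfloor c\log K\rfloor$ with $c$ small. By (1) and Lemma 3 applied to $x_k^{[k]}$,

$$\langle u,x_k-e_k\rangle\le3\ell_k\qquad\text{whenever }\|u\|_\infty\le\tfrac12\text{ and }\|u\|^2\le L .$$

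Write $x_k-e_k=f_k+r_k$, where $f_k$ keeps the $L$ coordinates that are largest in absolute value. Then

$$\|f_k\|_1\le6\ell_k,\qquad\|r_k\|\le12\ell_k/\sqrt L.\tag{10}$$

The first bound comes from $u=\frac12\operatorname{sign}f_k$. It implies $\|r_k\|_\infty\le6\ell_k/L$. If the second failed, $u=\sqrt L\,r_k/\|r_k\|$ would be admissible and would give a contradiction.

CONSTRAINTS FROM THE DOCUMENTS: Let $\tau=C_1\delta$, with $C_1$ chosen below. Let $p=\Pr(h_{d,j}\le\tau)\ge c\tau^\alpha$ and $\varphi_{d,j}=\mathbf 1\{h_{d,j}\le\tau\}/p$. Define

$$\Xi_{j,i}=\operatorname{avg}_d(\varphi_{d,j}-1)(h_{d,i}-1)\quad(i\ne j),\qquad\Xi_{j,j}=0 .$$

Since $Dp\ge cC_1^\alpha K/\log K$, (9) shows that w.h.p. $\max_{j,i}|\Xi_{j,i}|=o(1)$ and $\bar\varphi_j\equiv\operatorname{avg}_d\varphi_{d,j}\in[1/2,2]$. We claim that w.h.p. also

$$\|\Xi\|\le C\sqrt{K/(Dp)}\le CC_1^{-\alpha/2}\sqrt L,\tag{11}$$

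with $C$ independent of $C_1$. We use three published bounds.

1. If $Y$ has independent centered entries with bounded fifth moments, $\Phi$ is fixed, and both have at most $K$ columns, then $\mathbb E\|\Phi^\top Y\|\le C\sqrt K\|\Phi\|$ (Vershynin, 2011).
2. A matrix with at most $D$ rows and columns, whose entries are independent, centered, bounded by $b$, and of variance at most $\sigma^2$, has expected norm at most $C(\sigma\sqrt D+b\sqrt{\log D})$ (Bandeira and van Handel, 2016).
3. A convex 1-Lipschitz function $F$ of independent variables $X_i$ satisfies $\|(F-\mathbb EF)_+\|_{L^q}\le C\sqrt q\,\big\|\max_i(|X_i|+\|X_i\|_{L^2})\big\|_{L^q}$. This follows from the moment form of the Efron–Stein inequality (Boucheron et al., 2005).

For $\Phi=(\varphi_{d,j}-1)$, bounds 2 and 3 show that $\|\Phi\|$ has $L^q$ norm at most $C\sqrt{D/p}$. The matrix $\Xi$ is four times the average, over subsets $U$ of topics, of its restrictions to $U\times U^c$. Each restriction is $(2/D)\Phi_U^\top Y$, where $Y=(h_{d,i}-1)_{i\notin U}$ is independent of $\Phi_U$. Bounds 1 and 3, applied conditionally on $\Phi_U$, prove (11).

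Now suppose $y_j(j)>1$, and let $\bar h=\operatorname{avg}_dh_d$. Expanding $\operatorname{avg}_d\varphi_{d,j}\langle h_d,y_j\rangle\ge0$ gives

$$\tfrac12(y_j(j)-1)\le\bar\varphi_j(y_j(j)-1)\le4\tau+(\Xi y_j)(j)+C\|\bar h-\mathbf 1\|\varepsilon_j.\tag{12}$$

COMBINING THE CONSTRAINTS: Call $k$ *good* if $\varepsilon_k\le\sqrt{\delta_h}$, and *bad* otherwise. By (6), good topics have $w_k\le C/K$. Set

$$S_1=\sum_kw_k\ell_k,\qquad S_2=\sum_{\rm bad}w_k\varepsilon_k,\qquad S_\pm=\sum_{\rm good}w_k(y_k(k)-1)_\pm .$$

For good $k$, (1) gives

$$1-\langle x_k,y_k\rangle=(1-x_k(k))+(1-y_k(k))-\langle x_k-e_k,y_k-e_k\rangle\ge\tfrac12\ell_k-2\delta+1-y_k(k).$$

For bad $k$, (5) gives $1-\langle x_k,y_k\rangle\ge c\varepsilon_k$, and also $\ell_k\le C\varepsilon_k$. Substituting into (4),

$$c(S_1+S_2+S_-)\le2\delta+S_+.\tag{13}$$

We next bound $S_+$. Let $J_0$ be the union of the supports of $f_k$ over bad $k$. There are at most $CKS_2/\sqrt{\delta_h}$ bad topics, and $y_j(j)-1\le2\delta_h$ for all $j$. So the good indices in $J_0$ contribute at most $CL\sqrt{\delta_h}\,S_2=o(1)S_2$ to $S_+$.

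Let $J_1$ be the set of good $j\notin J_0$ with $y_j(j)>1$. Pair row $j$ of the first identity in (4) with row $j$ of $\Xi$. Because $\Xi_{j,j}=0$, this gives $\sum_kw_kx_k(j)(\Xi y_k)(j)=0$. Hence

$$\sum_{j\in J_1}w_j(\Xi y_j)(j)=-\sum_kw_k\sum_{j\in J_1}(f_k+r_k)(j)\,(\Xi y_k)(j).$$

By (10) and (11), the terms with $r_k$ total at most $CC_1^{-\alpha/2}S_1$. The terms with $f_k$ vanish for bad $k$. For good $k$ they total $o(1)S_1$, because

$$\|\Xi y_k\|_\infty\le\max_{j,i}|\Xi_{j,i}|+C\|\Xi\|\sqrt{\delta_h}=o(1).$$

Also $\|\bar h-\mathbf 1\|\delta_h=o(\delta)$ by (F2). Summing (12) over $J_1$ with weights $w_j$ therefore gives

$$S_+\le9\tau+\big(CC_1^{-\alpha/2}+o(1)\big)(S_1+S_2).$$

For a large enough constant $C_1$, this and (13) yield

$$S_1+S_2+S_++S_-\le C\delta.\tag{14}$$

Since $w_k\ge c/K$ and $\|\beta'_k-\beta_k\|_1\le C\ell_k$, we get $\sum_k\|\beta_k'-\beta_k\|_1\le CK\delta$. This proves the upper bounds in (a) and (b).

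THE HERFINDAHL INDEX: On the second half, $h_d/m_d=\sigma_0\vartheta_d$ with $\sigma_0=\operatorname{avg}_k1/\bar g(k)\in[1/2,2]$. The map $\theta_d\mapsto\theta'_d$ is linear, and the second half spans $\mathbb R^K$. Thus $\theta'_{k,d}-\theta_{k,d}=\sigma_0\langle\vartheta_d,z_k\rangle$ for every document. Averaging over the whole corpus,

$$H(\Theta')-H(\Theta)=\frac{2\sigma_0}K\sum_k\big\langle\operatorname{avg}_d\vartheta_d(k)\vartheta_d,\,z_k\big\rangle+\sigma_0^2\sum_k\operatorname{avg}_d\langle\vartheta_d,z_k\rangle^2 .$$

By exchangeability and (F2), $\operatorname{avg}_d\vartheta_d(k)\vartheta_d$ is a bounded linear combination of $\mathbf 1$ and $e_k$, plus an error of norm at most $C\sqrt{K\log K/D}$. By (6) and (14), the first term is at most

$$\frac CK\big(\delta+\delta_h\sqrt{K\log K/D}\big)\le\frac{C\delta}K$$

in absolute value. The second term is nonnegative. By (F2) and (F3), it is at most

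$$C\sum_kw_k^2\varepsilon_k^2\le CS_2^2+C\delta_h^{3/2}/K\le C(\delta^2+\delta/K).$$

This proves both upper bounds in (c). □

## Appendix D: Lower Bounds in Theorem 2

Fix disjoint sets $I,J\subset\{1,\dots,K-1\}$ of size $k_0=\lfloor(K-1)/2\rfloor$, and let $U_d=1+h_{d,K}$. The next construction adapts the outer-product rule for associative memories (McEliece et al., 1987).

**LEMMA 6.** *For each $\epsilon\in(0,1/3]$ there is $c_1>0$ such that, with $\tau=c_1\delta$, w.h.p. some $E\in\mathbb R^{I\times J}$ satisfies, for all $i\in I$, $j\in J$, $v$ and $d$,*

$$\Big|\sum_iE_{i,j}-\tau\Big|\le\epsilon\tau,\qquad\Big|\sum_iV\beta_{v,i}E_{i,j}-\tau\Big|\le\epsilon\tau,\tag{15}$$

$$-4\tau U_d\le\sum_jE_{i,j}h_{d,j}\le\min\{\tau+\epsilon\tau U_d,\ h_{d,i}-\tau U_d\}.\tag{16}$$

PROOF. Let $t_{d,i}=3\tau U_d\mathbf 1\{h_{d,i}\le3\tau U_d\}$ and $\tilde t_{d,i}=t_{d,i}-\mathbb E[t_{d,i}|U_d]$. Define

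$$E_{i,j}=\frac1{k_0}\Big[\tau-\sum_d\alpha_d\tilde t_{d,i}(h_{d,j}-1)\Big].$$

For all $x>0$, $\Pr(h_{d,i}\le x)\le Cx^\alpha$. Hence $\mathbb E[t_{d,i}|U_d]=o(\tau)$ on (F1), and

$$\sum_d\mathbb E\tilde t_{d,i}^2\le CD\tau^{2+\alpha}=Cc_1^\alpha\tau^2K/\log K.$$

COLUMNS: For a fixed $a\in\mathbb R^I$ with $\|a\|^2\le CK$,

$$\sum_ia(i)E_{i,j}=\tau\operatorname{avg}_ia(i)-\sum_d\frac{\alpha_d(h_{d,j}-1)}{k_0}\sum_ia(i)\tilde t_{d,i}.$$

The summands over $d$ are independent and centered. Given $U_d$, the $\tilde t_{d,i}$ are independent, centered, and bounded by $3\tau U_d$. So the variances of the summands total at most $Cc_1^\alpha\tau^2/\log K$, and each summand has $L^q$ norm at most $C\tau q^3/\sqrt K$.

For small $c_1$, (9) bounds the sum by $\epsilon\tau/2$ w.h.p. Take $a=\mathbf 1$, and then $a=(V\beta_{v,i})_{i\in I}$, which is independent of $h$. With (F1), this gives (15).

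ROWS: Separate the term $d'=d$ and use (F1) to get

$$\sum_jE_{i,j}h_{d,j}=\tau-t_{d,i}+o(\tau U_d)-\sum_{d'\ne d}\frac{\alpha_{d'}\tilde t_{d',i}}{k_0}\sum_j(h_{d',j}-1)h_{d,j}.$$

Condition on $h_d$, with $\|h_d\|^2\le CK$. The summands over $d'$ are independent and centered, and they satisfy the same two bounds as above. Thus w.h.p. $|\sum_jE_{i,j}h_{d,j}-\tau+t_{d,i}|\le\epsilon\tau U_d$. Since $h_{d,i}+t_{d,i}\ge3\tau U_d$, (16) follows. □

CONSTRUCTION OF THE FACTORIZATION: Extend $E$ to a $K\times K$ matrix by setting $E_{i,K}=\tau$ for $i\in I$, with zeros elsewhere. Then $E^2=0$, so

$$P=[B(\mathbb I+E)]\,[(\mathbb I-E)\Theta].$$

Both factors are nonnegative by (15) and (16). Let $\sigma_j=\sum_iE_{i,j}$. Dividing column $j$ of the first factor by $1+\sigma_j$, and multiplying row $j$ of the second by the same number, gives a pair $(B',\Theta')\in ENMF(P)$.

DISPLACEMENT OF THE TOPICS: For $j\in J\cup\{K\}$, we have $\beta_j'=(\beta_j+\sigma_j\mu_j)/(1+\sigma_j)$, where $\mu_j$ is a probability vector with entries at most $2/V$.

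The event $\{g_{v,l}\ge5,\ g_{v,j}\le1\}$ has constant probability. Hence w.h.p., for every $l\ne j$, at least $cV$ words have $V\beta_{v,l}\ge3$ and $V\beta_{v,j}\le2$. It follows that $\|\beta'_j-\beta_l\|_1\ge c$ for $l\ne j$, and that $\|\beta_j-\mu_j\|_1\ge c$. Therefore

$$\min_l\|\beta_j'-\beta_l\|_1\ge c\,\sigma_j/(1+\sigma_j).$$

Since $\sigma_j\ge2\tau/3$ on $J$ and $\sigma_K=k_0\tau$, the lower bounds in (a) and (b) follow.

CHANGE IN THE HERFINDAHL INDEX: By (16), $(Eh_d)(i)\le(1+\epsilon)\tau U_d$ for $i\in I$. Thus

$$\|h_d\|_1^2\big(\|\theta_d'\|^2-\|\theta_d\|^2\big)\ge2(1-\epsilon)\tau\sum_{j\in J}h_{d,j}^2+(2k_0\tau+k_0^2\tau^2)h_{d,K}^2-2(1+\epsilon)\tau U_d\sum_{i\in I}h_{d,i}.$$

Let $\mu=\operatorname{avg}_d1/\alpha_d$. By (F1) and (F2),

$$H(\Theta')-H(\Theta)\ge\frac{2k_0\tau}{K^2}\big[2\mu-\epsilon(3+\mu)-o(1)\big]+\frac{k_0^2\tau^2}{K^2}\big[1+\mu-o(1)\big].$$

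A small enough $\epsilon$ gives the lower bound in (c). □

## Appendix E: Proof of Theorem 3

Let $\bar\vartheta_1,\bar\vartheta_2$ and $\Sigma_1,\Sigma_2$ be the sample means and covariances of $\vartheta_d$ in the two halves. Let $\Delta=\bar\vartheta_2-\bar\vartheta_1$, and let $\Delta_J$ be its restriction to $J$.

The vector $\Delta$ is a sum of independent centered vectors. Its covariance is $(\mathbb I-\mathbf 1\mathbf 1^\top/K)$ times a scalar of order $1/D$. So $\|\Delta\|^2$ and $\|\Delta_J\|^2$ have means of order $K/D$ and variances $O(K^2/D^3+K/D^2)$. By Chebyshev's inequality, both have order $K/D$ with probability tending to one.

PART (a): By (3), $\theta'_{k,d}=\langle a_k,\vartheta_d\rangle$ with $a_k=\sigma_0w_k\langle\bar g,x_k\rangle y_k$. Let $F^2$ be the sum of the squared norms of the projections of the $a_k$ on $\mathbf 1^\perp$. All but $o(K)$ topics are good, and each good topic contributes at least $c/K^2$. Hence $F^2\ge c/K$. Now

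$$T(\Theta')=\sum_ka_k^\top(\Sigma_2-\Sigma_1)a_k+\sum_k\langle a_k,\Delta\rangle\langle a_k,\bar\vartheta_1+\bar\vartheta_2\rangle .$$

Both covariance matrices annihilate $\mathbf 1$, and $\Delta\perp\mathbf 1$. By (F3) and Cauchy–Schwarz,

$$T(\Theta')\ge cF^2-2F\|\Delta\|\sqrt{H(\Theta')}.$$

By Theorem 2(c), $\|\Delta\|^2H(\Theta')\le CK^{-1}(K/D+K^2\delta^2/D)$. If $K\delta/\sqrt D$ is small, then $T(\Theta')\ge cF^2/2\ge c'/K$ for every factorization.

PART (b): We may assume $K\delta\ge\sqrt D$. Then $D=o(K^2)$ and $\delta\ge K^{(\zeta-1)/2}$. Take $E$ and $\tau$ from Lemma 6 with $\epsilon=1/3$, and extend $E$ by zeros. For a small constant $a>0$, set

$$\sigma=a\sqrt{K/D},\qquad y=\sigma e_K+\mathbf 1_J/k_0-a\Delta_J,\qquad\psi_d=\langle y,\vartheta_d\rangle .$$

In $\langle\Delta_J,\vartheta_d\rangle$, document $d$ itself contributes $O(K/D)$. By (9), conditionally on $\vartheta_d$, the other documents contribute $O(\sqrt{Kq/D}+Kq^2/D)$. Thus $\psi_d=1+o(1)$ for all $d$.

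Start from the factors $B(\mathbb I+E)$ and $(\mathbb I-E)\Theta$. By Lemma 6, the columns indexed by $J$ have entries at least $\tau/(2V)$, and the rows indexed by $I$ have entries at least $\tau/(2K)$. Apply two operations, each of which preserves the product.

1. For each $j\in J$, add $y(j)/\sigma$ times row $j$ to row $K$, and subtract $y(j)/\sigma$ times column $K$ from column $j$. Row $K$ becomes $\psi_d/(\sigma K)$. The columns stay nonnegative, because $V\beta_{v,K}|y(j)|/\sigma=O(K^{-1/2}\log^3K)=o(\tau)$.
2. For each $i\in I$, add $\sigma\tau/4$ times column $i$ to column $K$, and subtract $\sigma\tau/4$ times row $K$ from row $i$. The rows stay nonnegative, because $\psi_d\le2$.

Normalize the columns to obtain $(B',\Theta')\in ENMF(P)$. Then $\theta'_{K,d}=w\psi_d$, where $w=(1+k_0\sigma\tau/4)/(\sigma K)\ge\tau/10$. Every other share is at most $2\theta_{k,d}+5\tau U_d/K$. These shares therefore contribute at most $C/K$ to the index of any document.

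The average of $\psi_d^2$ in the second half minus that in the first is

$$(2+o(1))\langle y,\Delta\rangle+y^\top(\Sigma_2-\Sigma_1)y .$$

We have

$$\langle y,\Delta\rangle=-a\|\Delta_J\|^2+O_p\big(\sqrt K/D+(KD)^{-1/2}\big),\qquad\|y\|^2\le Ca^2K/D+C/K.$$

Since $D=o(K^2)$, for small fixed $a$ the difference of averages is at most $-cK/D$ with probability tending to one. Consequently,

$$T(\Theta')\le C/K-c\,\delta^2K/D,$$

which is at most $-1/K$ when $K\delta/\sqrt D$ is large. □

## Appendix F: Proof of Theorem 4

PART (a): We have $W_\lambda(\mathcal C)\le2\,\mathbb E[R|\mathcal C]$ and $R\le4$. Take expectations and apply Theorem 1.

PART (b): Increase $r$ so that $K^{-r}=o(\delta/K)$, and apply Theorem 2 with exponent $2r$. By Markov's inequality, its exceptional event has posterior probability at most $K^{-r}$, except for corpora of total probability at most $K^{-r}$. Since $0\le H\le1$, the claim follows from Theorem 2(c).

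PART (c): Condition on the corpus and on the latent topic assignment of every word. By conjugacy, the columns of $B$ and $\Theta$ are independent Dirichlet vectors, with parameters in $[\eta,\eta+M]$ and $[\alpha,\alpha+M]$. Assumption 1 therefore holds with $A$ depending only on $(\alpha,\eta,M)$. Integrate the tail bound of Theorem 1, and average over the assignments. □
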